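# The Embedding Complexity of the Symmetric Traveling Salesman Problem Is $n^{(1/3+o(1))n}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cieslik, Dress, Huber, and Moulton proposed measuring the difficulty of a discrete optimization problem by its *embedding complexity*, the size of the best dynamic-programming scheme for its solution space. Their first example is the symmetric Traveling Salesman problem, with one binary local state for each pair of cities. In this note, we show that its embedding complexity for $n$ cities is $n^{(1/3+o(1))n}$. The lower bound rests on an estimate for product sets of tours. As a special case, if $A$ and $B$ are sets of permutations of $k$ points and every product $ba$ is a $k$-cycle, then $\#A\cdot\#B\le k^k(\ln k)^{O(k)}$. This replaces the exponent $8/5$ in a recent theorem of Zhang by the optimal exponent $1$.

**Keywords:** Discrete optimization, dynamic-programming schemes, embedding complexity, Traveling Salesman problem, decision diagrams, nondeterministic communication complexity.

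## 1 Introduction

A dynamic program saves work by forgetting most of what it has seen, and it is natural to ask how much it must remember. Cieslik, Dress, Huber, and Moulton [5] made this question precise. They embed the solution space of a problem into a product of small sets, split the factors recursively, and describe the solutions by one ternary relation for each split. The least possible size of these relations is the *embedding complexity* of the solution space. The Traveling Salesman problem is their first illustration of this set-up, but they do not estimate its embedding complexity.

We determine it up to lower-order terms in the exponent. For all sufficiently large $n$, the set $\mathrm{Tours}(n)$ of tours through $n$ cities, embedded as in [5], satisfies

$$n^{n/3}\lceil\ln n\rceil^{-255n}\le \mathrm{embc}(\mathrm{Tours}(n))\le n^{n/3}\,4^n .$$

Two consequences deserve mention at once:

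- The algorithm of Bellman [2] and Held and Karp [7] takes $O(n^22^n)$ steps and is essentially optimal among min-plus computations [9]. No scheme in the sense of [5] comes near it: fixing the hierarchy of subproblems in advance has a superexponential cost.
- Branching hierarchies do not improve the exponent. It is attained by simply reading the edges in the order of their larger endpoints.

Schemes are close relatives of structured decomposable circuits [13] and of ordered decision diagrams, which are a standard tool for storing Hamilton cycles (cf. [11]). Lower bounds for such objects usually come from bounds on product sets of solutions (cf. [3]). For tours, the basic case concerns sets $A,B$ of permutations of $k$ points for which every product $ba$ is a $k$-cycle. Raz and Spieker [15] showed that $2^{\Omega(k\log\log k)}$ such sets $A\times B$ are needed to cover all pairs whose product is a $k$-cycle. Kluk and Nederlof [10] applied this to dynamic programming on graphs of bounded pathwidth. Zhang [16] recently reached the right order, $2^{\Omega(k\log k)}$, by proving

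$$\log(\#A\cdot\#B)\le \tfrac85\,k\log k+O(k\log\log k).$$

To find the exponent $1/3$, we need to replace $8/5$ by $1$, and to do so for products of three factors. This is Theorem 4.1, whose proof takes up most of the paper.

In Section 2, we recall the definitions, construct the scheme that gives the upper bound, and pass from schemes to product sets. In Section 3, we show that every hierarchy contains a split that many tours cross about $2n/3$ times. Sections 4 to 6 bound the size of product sets. In the last section, we combine these results and draw some consequences.

Throughout, $n$ is sufficiently large and $\ell:=\lceil\ln n\rceil$. An event is *negligible* if its probability is $n^{-\omega(1)}$. We make no attempt to optimize the powers of $\ell$.

## 2 Dynamic-Programming Schemes for Tours

### 2.1 The Set-Up

Put $V:=\{1,\dots,n\}$, $E:=\binom V2$, and $P_e:=\{0,1\}$ for $e\in E$. A *tour* is a Hamilton cycle of $(V,E)$. We identify it with its edge set and with its indicator vector, so that $\mathrm{Tours}(n)\subseteq\prod_{e\in E}P_e$.

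A *binary hierarchy* $\mathcal F$ is obtained by splitting $E$ recursively into two non-empty parts until only singletons remain. Let $\mathcal F^*$ consist of its members other than the singletons, and write $F_1,F_2$ for the two parts of $F\in\mathcal F^*$. Note that $\#\mathcal F^*<n^2$. Following [5], a *dynamic-programming scheme* for $\mathrm{Tours}(n)$ consists of

- a binary hierarchy $\mathcal F$,
- sets $P_F$ $(F\in\mathcal F)$ with $P_{\{e\}}=P_e$, and
- relations $R_F\subseteq P_F\times P_{F_1}\times P_{F_2}$ $(F\in\mathcal F^*)$,

such that $(\pi_e)_{e\in E}$ is a tour if and only if it extends to a family $(\pi_F)_{F\in\mathcal F}$ with $(\pi_F,\pi_{F_1},\pi_{F_2})\in R_F$ for all $F\in\mathcal F^*$. The *embedding complexity* $\mathrm{embc}(\mathrm{Tours}(n))$ is the minimum of $\max_F\#R_F$ over all schemes. In [5], the sum or the average is also allowed in place of the maximum. This changes the value by a factor of at most $n^2$, which our bounds absorb.

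### 2.2 An Upper Bound

**Proposition 2.1** *There is a scheme for $\mathrm{Tours}(n)$ in which every split removes a single edge and $\#R_F\le 2\cdot3^n n^{(n+1)/3}$ holds for all $F\in\mathcal F^*$.*

*Proof:* Order the edges by their larger endpoint, and let $\mathcal F$ consist of the non-empty initial segments and the singletons. The *state* of a tour $\tau$ at an initial segment $F$ consists of the degree function of $\tau\cap F$ and the pairing of its vertices of degree one by the paths of $\tau\cap F$. For the first segment, this is the same information as $\pi_e$. Let $P_F$ be the set of states, and $R_F$ the set of triples, that arise from tours.

If $\tau$ and $\tau'$ have the same state at $F$, then $(\tau\cap F)\cup(\tau'-F)$ is a tour. Moreover, the state at $F+e$ is determined by the state at $F$ and by $\pi_e$. By induction, any vector that satisfies the relations up to $F$ therefore agrees on $F$ with a tour having the assigned state. So we have a scheme, and each $R_F$ is at most twice as large as the preceding set of states.

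Suppose that the last edge of $F$ has larger endpoint $j$ and that a state at $F$ has $t$ pairs. Then $2t\le j$. The edges in $\tau-F$ form at least $t$ disjoint paths, each containing a vertex $\ge j$, whence $t\le n-j+1$. Thus $3t\le n+1$, and there are at most $3^nn^{(n+1)/3}$ states. ∎

### 2.3 From Schemes to Boxes

A *box* $\mathcal B$ on a non-empty finite set $U$ is specified by two maps $\mathrm{in},\mathrm{out}:U\to\{1,2,3\}$ and, for each *color* $c\in\{1,2,3\}$, a non-empty set $A_c$ of bijections $\mathrm{out}^{-1}(c)\to\mathrm{in}^{-1}(c)$. We view bijections as sets of arcs and require that

$$\mathcal B:=\{a_1\cup a_2\cup a_3\mid a_c\in A_c\text{ for }c=1,2,3\}$$

consist of directed Hamilton cycles on $U$. A vertex $x$ with $\mathrm{in}(x)\ne\mathrm{out}(x)$ is called a *change*.

Every $F\in\mathcal F^*$ defines a coloring of $E$ with classes $F_1$, $F_2$, and $E-F$. An *$F$-change* of a tour is a vertex whose two tour edges have different colors.

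**Lemma 2.2** *Given a scheme and some $F\in\mathcal F^*$, the oriented tours can be covered by at most $9^n\#R_F$ boxes on $V$, in such a way that the changes of each box are the $F$-changes of its members.*

*Proof:* Fix $r\in R_F$ and consider the tours having an extension with $(\pi_F,\pi_{F_1},\pi_{F_2})=r$. Given three of them, take the states of the subsets of $F_1$ from the first, those of the subsets of $F_2$ from the second, and all other states from the third. All relations remain satisfied. Hence these tours form a product set with respect to the three colors. Now orient them in both ways, and sort the oriented tours by the colors entering and leaving each vertex. There are at most $9^n$ classes, and each non-empty class is a box. ∎

## 3 Tours with Many Changes

Fix a binary hierarchy $\mathcal F$. A triple of vertices is *monochromatic* in an edge coloring if its three edges have the same color, and *mixed* otherwise. For $B\subseteq V$ and $F\in\mathcal F^*$, let $\kappa_F(B)$ be the largest number of disjoint triples in $B$ that are mixed in the coloring defined by $F$.

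We start with an exchange argument of the kind familiar from the Ramsey theory of matchings (cf. [6]).

**Lemma 3.1** *If $\#B\ge6$ is divisible by $3$, then $\kappa_F(B)\ge\#B/3-1$ holds for some $F\in\mathcal F^*$.*

*Proof:* We first observe the following. Given any edge coloring and any partition $\mathcal P$ of $B$ into triples, there is a partition into triples such that

$(*)$ all its monochromatic triples have the same color, and all but at most one of them belong to $\mathcal P$.

Indeed, the union of two monochromatic triples of different colors contains a mixed triple. Replace the two by this triple and its complement in the union. If the complement is monochromatic, use it in the next exchange. The number of monochromatic triples drops each time, so the process ends with $(*)$.

Call $F\in\mathcal F$ *covering* if $B$ has a partition into triples each of which has an edge in $F$. The set $E$ is covering, while singletons are not. Choose a minimal covering set $F$ with a corresponding partition $\mathcal P$, and apply $(*)$ to the coloring $(F_1,F_2,E-F)$ to obtain $\mathcal P'$. If the monochromatic triples of $\mathcal P'$ have color $E-F$, then none of them belongs to $\mathcal P$. So there is at most one, and we are done.

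Otherwise, we may assume that they have color $F_1$. Apply $(*)$ to $\mathcal P'$ and the coloring $(F_1,E-F_1)$. As $F_1$ is not covering, the monochromatic triples of the resulting partition have color $E-F_1$. All but at most one of them belong to $\mathcal P'$ and are therefore mixed in the three-coloring. The triples that are mixed in the two-coloring are mixed in the three-coloring as well. ∎

**Proposition 3.2** *There is some $F\in\mathcal F^*$ for which at least $n!/(2n(3\ell^3)^n)$ oriented tours have at least $2n/3-8n/\ell-1$ $F$-changes.*

*Proof:* Put $b:=3\ell^3$ and let $B$ be a uniformly random $b$-subset of $V$. By Lemma 3.1, some $F$ satisfies $\Pr[\kappa_F(B)\ge\ell^3-1]\ge n^{-2}$. Replacing one element of $B$ alters $\kappa_F(B)$ by at most one. So Azuma's inequality gives $\Pr[\kappa_F(B)\ge\mathbb E\kappa_F(B)+t]\le e^{-t^2/(2b)}$, and hence $\mathbb E\kappa_F(B)\ge\ell^3-4\ell^2$.

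Cut a random ordering of $V$ into blocks of length $b$ and one shorter remainder. The sum $\kappa$ of the values of $\kappa_F$ on the blocks is at most $n/3$ and has mean at least $n/3-2n/\ell$. Thus $\kappa\ge n/3-4n/\ell$ holds for at least half of all orderings.

In such an ordering, rearrange each block so that each of its chosen mixed triples appears consecutively as $x,y,z$, with $xy$ and $yz$ of different colors. Going from left to right and reversing a triple where necessary, we can also make its first edge differ in color from the second edge of the preceding triple. The resulting tour has at least $2\kappa-1$ $F$-changes. Each oriented tour arises from at most $n\,b^n$ orderings. ∎

## 4 Extremal Boxes

The purpose of this and the next two sections is to prove the following estimate.

**Theorem 4.1** *For sufficiently large $n$, every box on $n$ vertices with $s$ changes has at most $n^{\,n-s/2}\,\ell^{251n}$ members.*

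The plan is as follows. We pass to a box that maximizes a suitable potential. In that box, the sets of arcs that cannot be completed to a member are captured by a family of small weight (Section 5). Every non-Hamiltonian cycle contains such a set. A sparse random digraph on the vertices of the box can therefore be made acyclic by deleting few points, and this turns out to be impossible (Section 6).

Put $\eta:=1/\ell$ and $\rho:=n\ell^{250}$. A *weighted box* consists of a box $\mathcal B$ with $N\le n$ vertices and $s$ changes, an integer $\Delta$ with $1\le\Delta\le n$, and a non-negative $N\times N$ matrix $w$ in which every row has sum at most $1$ and at most $\Delta$ positive entries. Its *potential* is

$$\Psi:=\rho^{-(N-s/2)}\,\Delta^{-\eta n}\sum_{\tau\in\mathcal B}\ \prod_{e\in\tau}w(e)^{\eta}.$$

By compactness, $\Psi$ attains a maximum. For a box on $n$ vertices, the choice $w\equiv1/n$, $\Delta=n$ gives $\Psi\ge e^{-2n}\rho^{-(n-s/2)}\#\mathcal B$. So Theorem 4.1 follows once we know that $\max\Psi\le e^n$. A weighted box with $N\le n/\ell$ has $\Psi\le N^N\le e^n$. It therefore suffices to refute the following assumption, which we make until the end of Section 6:

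$$(\mathcal B,\Delta,w)\text{ maximizes }\Psi\text{, and its vertex set }U\text{ has size }N>n/\ell .$$

Let $\mu$ be the probability distribution on $\mathcal B$ proportional to $\prod_{e\in\tau}w(e)^\eta$, and put $M(x,y):=\mu((x,y)\in\tau)$. The matrix $M$ is doubly stochastic. From now on, an *arc* is a pair with $M(x,y)>0$, and $M(Z):=\sum_{e\in Z}M(e)$. Put

$$p:=\max(\Delta/\rho,\ n^{-1/2}),\qquad \sigma:=2/\Delta,$$

and call an arc $e$ *thin* if $M(e)<\sigma$.

**Lemma 4.2** *The following assertions hold.*

(a) $\mu(\tau\cap Z=\emptyset)\le e^{-\eta M(Z)}$ *for every set $Z$ of arcs.*

(b) *Every vertex is a change, and $M(e)\le p$ for all arcs $e$.*

(c) $p\le\ell^{-250}$ *and* $np\sigma\le2\ell^{-125}$.

(d) *The thin arcs have total $M$-weight at least $n/\ell^3$.*

*Proof:* We first show that $w=M$. Replacing row $x$ of $w$ by row $x$ of $M$ is admissible. By Jensen's inequality, it multiplies $\Psi$ by

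$$\sum_yM(x,y)\Big(\frac{w(x,y)}{M(x,y)}\Big)^{-\eta}\ge\Big(\sum_y w(x,y)\Big)^{-\eta}\ge1,$$

where $y$ runs over the heads of the arcs leaving $x$. Equality throughout forces the two rows to coincide.

(a) Let $z_x$ be the weight of the arcs of $Z$ that leave $x$. We may assume $z_x<1$ for all $x$. Set $w$ to zero on $Z$ and rescale each row to sum $1$. This multiplies $\Psi$ by $\mu(\tau\cap Z=\emptyset)\prod_x(1-z_x)^{-\eta}$, which must be at most $1$.

(b), (c) We *contract* an arc $(x,y)$ by keeping only the members of $\mathcal B$ that contain it and merging $x$ and $y$. The new vertex inherits the incoming arcs of $x$ and the outgoing arcs of $y$. The result is a weighted box with the same $\Delta$, and the sum in $\Psi$ is multiplied by at least $M(x,y)$. (A contraction step also underlies the induction in [16].)

If $x$ is not a change, contraction lowers $N-s/2$ by $1$. This gives $M(x,y)\le1/\rho<1/n$ for all $y$, which is impossible. So all vertices are changes.

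If $\mathrm{in}(x)\neq\mathrm{out}(y)$, contraction lowers $N-s/2$ by $1/2$, whence $M(x,y)\le\rho^{-1/2}$. If $\mathrm{in}(x)=\mathrm{out}(y)$, it leaves $N-s/2$ unaltered and creates a vertex that is not a change. We then also contract the most likely arc leaving this vertex, whose conditional probability is at least $1/\Delta$. This lowers $N-s/2$ by $1$, whence $M(x,y)\le\Delta/\rho$.

Some entry of $M$ is at least $1/\Delta$, so either case gives $\Delta\ge\rho^{1/2}$. Hence $\rho^{-1/2}\le\Delta/\rho\le p$, proving (b). Assertion (c) follows from $\rho^{1/2}\le\Delta\le n$.

(d) Otherwise, $\tau$ contains at most $2n/\ell^3$ thin arcs with probability at least $1/2$. There are $e^{O(n/\ell^2)}$ arc sets of this size. So some set $S$ is exactly the set of thin arcs of $\tau$ with probability $e^{-O(n/\ell^2)}$. Set $w$ to zero on all arcs outside $S$ that are thin or share their tail with an arc of $S$. Each row now has at most $\lfloor\Delta/2\rfloor$ positive entries. Using this value for $\Delta$ multiplies $\Psi$ by at least $2^{n/\ell}e^{-O(n/\ell^2)}>1$, a contradiction. ∎

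Property (a) is a weak form of entropic independence in the sense of [1].

## 5 A Small Family of Obstructions

We first discard atypical members of $\mathcal B$. Start with the support $\mathcal T$ of $\mu$. As long as there is a non-empty arc set $S$ with

$$0<\mu(\tau\in\mathcal T,\ \tau\supseteq S)<n^{-3\#S},$$

remove from $\mathcal T$ all members containing $S$. Each $S$ is used at most once, so the measure removed is at most $(1+n^{-3})^{n^2}-1\le1/2$.

Let $\mathcal K$ consist of all subsets of members of the final family $\mathcal T$. For $S\in\mathcal K$, let $\mathrm{bl}(S)$ be the set of *blocked* arcs, i.e. of those $e$ with $S+e\notin\mathcal K$. The members of $\mathcal T$ containing $S$ avoid $\mathrm{bl}(S)$ and have measure at least $n^{-3(\#S+1)}$. Lemma 4.2(a) therefore gives

$$M(\mathrm{bl}(S))\le3\ell^2(\#S+1)\qquad(S\in\mathcal K).\tag{1}$$

By a *matching*, we mean a set of pairwise vertex-disjoint arcs. Put $q:=p\ell^{52}$, so that $1/n\le q\le1$, and put $\omega(G):=\prod_{e\in G}qM(e)$ for any arc set $G$.

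The next statement is in the spirit of hypergraph container lemmas (cf. [4]). Its proof adapts the minimal-fragment argument of Park and Pham [12].

**Proposition 5.1** *There is a family $\mathcal G$ of non-empty matchings with*

$$\sum_{G\in\mathcal G}\omega(G)\le\ell^7q^2n$$

*such that every directed cycle of arcs with fewer than $N$ vertices contains a member of $\mathcal G$.*

*Proof:* Consider such a cycle. Since all vertices are changes, each of its three color classes is a matching. If all three belonged to $\mathcal K$, the product structure of $\mathcal B$ would give a member of $\mathcal B$ containing the whole cycle, which is impossible. So it suffices that every matching outside $\mathcal K$ contain a member of $\mathcal G$.

Put $\delta:=1/(2\ell)$, $k_0:=n$, and $k_i:=\lfloor(1-\delta)k_{i-1}\rfloor$. Let $I=O(\ell^2)$ be the first index with $k_I=0$. Starting from $W_0:=\emptyset$, choose $W_i\in\mathcal K$ with $W_i\supseteq W_{i-1}$ at random, with probability proportional to $\prod_{e\in W_i-W_{i-1}}16qM(e)$. As $\mathcal K$ is closed under taking subsets, an arc $e$ is added in round $i$ with probability at most $16qM(e)$. Hence $\mathbb E\#W_i\le16iqn$.

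Let $\mathcal H_i$ be the family of all matchings $H$ with $\#H\le k_i$ and $W_i\cup H\notin\mathcal K$. Then $\mathcal H_0$ consists of all matchings outside $\mathcal K$, and $\mathcal H_I=\emptyset$. For each $H\in\mathcal H_{i-1}$ that contains no member of $\mathcal H_i$, choose a minimal $G\subseteq H$ for which $W_i\cup G$ contains a member of $\mathcal H_{i-1}$. Let $\mathcal G_i$ be the family of these sets $G$, and put $\mathcal G:=\bigcup_i\mathcal G_i$. By construction, every member of $\mathcal H_0$ contains a member of $\mathcal G$.

To estimate the weight of $\mathcal G_i$, condition on $W_{i-1}$ and put $k:=k_{i-1}$. Let $W$ be a value of $W_i$ and let $G\in\mathcal G_i$. Then $W\cup G\notin\mathcal K$, so $G$ is non-empty. By minimality, $G$ is disjoint from $W$ and is contained in every member of $\mathcal H_{i-1}$ that lies in $W\cup G$.

Adding the arcs of $G$ to $W$ one at a time, write $G$ as a disjoint union $G'\cup\{e\}\cup G''$ with $Y:=W\cup G'\in\mathcal K$ and $e\in\mathrm{bl}(Y)$. Since $G'+e\notin\mathcal H_i$, we have $\#G'\ge k_i\ge(k-1)/2$ and $\#G''\le\delta k$.

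The triple $(Y,e,G'')$ determines $W\cup G$. Fix one member of $\mathcal H_{i-1}$ inside this set. It contains $G'$, so there are at most $2^k$ possibilities for $G'$, and $G'$ in turn determines $W$ and $G$. Moreover,

$$\Pr[W_i=W]\,\omega(G')=16^{-\#G'}\Pr[W_i=Y]\le4\cdot4^{-k}\Pr[W_i=Y].$$

The sum of $\omega(G'')$ over all arc sets of size at most $\delta k$ is at most $(1+qn)^{\delta k}\le2^k$. Summing over $(Y,e,G'')$, removing the conditioning, and using (1), we obtain

$$\mathbb E\sum_{G\in\mathcal G_i}\omega(G)\le4q\,\mathbb E\,M(\mathrm{bl}(W_i))\le12\ell^2q\,(16iqn+1).$$

The sum over $i\le I$ is $O(\ell^6q^2n)$, so some outcome has the required property. ∎

## 6 Random Walks and the Size of a Box

We now contradict Proposition 5.1 by fitting many random walks with transition matrix $M$ into one sparse random digraph. Put

$$\theta:=p\ell^{25},\quad\lambda:=\theta\ell^{9},\quad L:=\ell^{15},\quad K:=\Big\lfloor\frac1{p\ell^{100}}\Big\rfloor,\quad m:=\Big\lfloor\frac{\theta N}K\Big\rfloor .$$

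Then $K\ge\ell^{149}$ and $\theta N/K\ge\ell^{124}p^2n\ge\ell^{124}$. Consequently,

$$\theta N/2\le mK\le\theta N\le n,\qquad \ell^7q^2n\le2m\ell^{-13},\qquad 2L\ell^2\lambda\le q.\tag{2}$$

### 6.1 Choosing the Walks

A walk that is too likely to visit one particular vertex does not fit into a sparse sample. We therefore stop walks at such places, and treat these places separately.

For $x\in U$ and $0\le t\le K$, define functions $g_{x,t}:U\to\mathbb R_{\ge0}$ by induction on $t$, and call $(x,t)$ a *trap* if $\max_yg_{x,t}(y)>\theta$. Put $g_{x,0}:=0$ and

$$g_{x,t}(y):=M(x,y)+\sum_{z:\ (z,t-1)\text{ is not a trap}}M(x,z)\,g_{z,t-1}(y).$$

The *walk from $(x,t)$* is the Markov chain $x=x_0,x_1,\dots$ with matrix $M$, stopped after $t$ steps or at the first $j\ge1$ for which $(x_j,t-j)$ is a trap. Thus $g_{x,t}(y)$ is the expected number of its steps that end at $y$, and $g_{x,t}\le\theta+p\le2\theta$. All steps except the first are called *later steps*.

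**Lemma 6.1** *For every trap, there is a set $Y\subseteq U$ with $\#Y\ge1/(2p\ell^2)$ such that the walk from the trap makes, in expectation, at least $\theta\,\#Y/\ell^2$ later steps with both ends in $Y$.*

*Proof:* Let $g$ be the function of the trap, and put $Y_r:=\{y\mid g(y)>r\theta/(2\ell)\}$. Since $Y_{2\ell}\ne\emptyset$ and $2^{2\ell}>n$, some $r<2\ell$ satisfies $\#Y_{r+1}\ge\#Y_r/2$. Take $Y:=Y_r$.

For $y\in Y_{r+1}$, the first step contributes at most $p$ to $g(y)$. Later steps from outside $Y$ contribute at most $\sum_{z\notin Y}g(z)M(z,y)\le r\theta/(2\ell)$, because $M$ is doubly stochastic. So the expected number of later steps inside $Y$ is at least $\frac12\#Y(\theta/(2\ell)-p)\ge\theta\,\#Y/\ell^2$. It is also at most $2\theta p(\#Y)^2$, which gives the bound on $\#Y$. ∎

**Lemma 6.2** *There are pairs $(u_1,t_1),\dots,(u_m,t_m)$ with $\sum_ig_{u_i,t_i}(y)\le\theta\ell^4$ for all $y$, such that one of the following holds:*

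(I) *the walks from these pairs make, in expectation, at least $mK/(4\ell^3)$ steps along thin arcs in total;*

(II) *all of these pairs are traps.*

*Proof:* Choose $x$ uniformly from $U$. The unstopped chain of $K$ steps from $x$ is stationary. In expectation, it has $K/N$ steps ending at any given $y$ and, by Lemma 4.2(d), at least $K/\ell^3$ thin steps. Let $\alpha$ be the probability that the walk from $(x,K)$ is stopped at a trap.

If $\alpha<1/(2\ell^3)$, choose the $m$ pairs independently with the law of $(x,K)$. Each walk then has at least $K/(2\ell^3)$ thin steps on average. So (I) holds with probability at least $1/(4\ell^3)$.

Otherwise, choose the pairs independently with the law of the trap reached, conditional on reaching one. Then (II) holds. A walk to a trap, followed by the walk from that trap, is an initial part of the unstopped chain. Hence $\alpha\,\mathbb E g_{u_i,t_i}(y)\le K/N$.

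In both cases, $\sum_ig_{u_i,t_i}(y)$ is a sum of independent terms in $[0,2\theta]$ with total mean at most $2\ell^3mK/N\le2\theta\ell^3$. By Chernoff's bound, the event that it exceeds $\theta\ell^4$ for some $y$ is negligible. ∎

We fix such pairs for the rest of this section.

### 6.2 A Sparse Random Digraph

We use the soft local time coupling of Popov and Teixeira [14]. Above each vertex $y\in U$, take an independent Poisson process of rate $1$ on $[0,\infty)$. Start with the function $h\equiv0$ on $U$, and generate the $m$ walks one after another as follows. To make a step from $x$, find the least $\xi\ge0$ for which $h+\xi M(x,\cdot)$ reaches an unused point. Move to that point, and replace $h$ by $h+\xi M(x,\cdot)$. By memorylessness, $\xi$ is exponential with mean $1$, and the point lies above $y$ with probability $M(x,y)$. So the walks are independent and have the right laws. Their later steps form $m$ disjoint paths on the points.

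We *abort* this procedure before a step if $\xi>\ell^2$ or $\max h>\lambda/2$.

Aborting is negligible. There are at most $n$ steps, so this is clear for the first condition. As long as all $\xi$ are at most $\ell^2$, we have $h(y)\le\ell^2\Sigma_y$, where $\Sigma_y$ is the sum of $M(x,y)$ over all steps, $x$ being the tail of the step. This sum has increments at most $p$. At any time, its expected future increase is at most $2\theta+\theta\ell^4\le2\theta\ell^4$. Repeated use of Markov's inequality gives

$$\Pr[\Sigma_y>\ell^2(4\theta\ell^4+p)]\le2^{-\ell^2}.$$

So, outside a negligible event, $h\le5\theta\ell^8\le\lambda/2$.

Call the procedure, up to its end or its abortion, a *run*. Since $\ell^2p\le\lambda/2$, a run uses only points of height at most $\lambda$. Let $X$ be the set of these points, with their heights forgotten. Thus $X$ has a Poisson$(\lambda)$ number of points above each vertex. Given $X$, the heights are independent and uniform on $[0,\lambda]$.

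Now perform $L$ runs on the same set $X$, with fresh heights for each. Let $\Gamma$ be the directed multigraph on $X$ formed by the later steps of all runs. Given $X$ and the past, an unused point above $y$ has a height that is uniform on $(h(y),\lambda)$. The probability that the next step of the run, from a vertex $x$, ends at this point is therefore at most

$$2\ell^2M(x,y)/\lambda.\tag{3}$$

Each point is left at most once in each run. We draw two conclusions from (3).

**Lemma 6.3** *There is a random set $Z\subseteq X$ with $\mathbb E\#Z\le2m\ell^{-13}$ such that $\Gamma-Z$ is acyclic whenever $\#X<N$.*

*Proof:* A *lift* of a matching $G\in\mathcal G$ is a choice of one point above each of its $2\#G$ vertices. The expected number of lifts is $\lambda^{2\#G}$. Given $X$, assign the arcs of a fixed lift to runs and apply (3) step by step. This shows that all of them occur in $\Gamma$ with probability at most $\prod_{e\in G}2L\ell^2M(e)/\lambda$. By (2), the expected number of lifts of $G$ occurring in $\Gamma$ is at most $\omega(G)$.

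Let $Z$ contain one point from each occurring lift of each $G\in\mathcal G$. The bound on $\mathbb E\#Z$ follows from Proposition 5.1 and (2). If $\#X<N$, a cycle of $\Gamma$ projects to a closed walk of length less than $N$. Its arc set contains a cycle, and hence some $G\in\mathcal G$. So the cycle of $\Gamma$ contains a lift of $G$ and meets $Z$. ∎

Let $Y\subseteq U$ be a fixed set with $\lambda\,\#Y\ge\ell^2$, and let $X_Y$ be the set of points above $Y$. Suppose that some arcs inside $Y$, each with $M(e)\le\sigma'$, have been *marked*, and call the arcs of $\Gamma$ above them marked as well. Let $D$ be a positive integer. Given a linear order of $X_Y$, a marked arc of $\Gamma$ is *short* if its head is one of the $D$ points following its tail.

**Lemma 6.4** *Suppose that $2\ell^2LD\sigma'\le\lambda$. Outside a negligible event, $\#X_Y\le2\lambda\,\#Y$ holds, and every linear order of $X_Y$ has at most $\ell^2\#X_Y$ short arcs.*

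*Proof:* By Chernoff's bound, we may condition on a set $X$ with $1\le\#X_Y\le2\lambda\,\#Y\le n$. Fix an order. At most $L\,\#X_Y$ steps leave a point of $X_Y$. By (3), each is short with conditional probability at most $1/L$. So the number $S$ of short arcs satisfies $\mathbb Ee^S\le e^{2\#X_Y}$, and

$$\Pr[S>\ell^2\#X_Y]\le e^{(2-\ell^2)\#X_Y}.$$

There are at most $e^{\ell\,\#X_Y}$ orders. ∎

### 6.3 Proof of Theorem 4.1

Outside a negligible event, $\#X\le2\lambda N<N$ holds, so that $\Gamma-Z$ is acyclic. Take a topological order of $X-Z$ and extend it to $X$. Every path in $\Gamma-Z$ is increasing. In the setting of Lemma 6.4, such a path therefore contains at most $\#X_Y/D$ marked arcs that are not short. (For a related use of linear orders in Eulerian digraphs, see [8].)

We compare two estimates for the expected number of marked arcs. Since $\Gamma$ has at most $Ln$ arcs, negligible events affect these expectations by $o(1)$. We distinguish the two cases of Lemma 6.2.

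*Case (I).* Take $Y:=U$, mark the thin arcs, and put $\sigma':=\sigma$ and $D:=m\ell^{13}$. Lemma 6.4 applies because, by Lemma 4.2(c),

$$2\ell^2LD\sigma/\lambda\le2\ell^{21}n\sigma/K\le4\ell^{121}np\sigma\le1 .$$

Deleting $Z$ from a run removes at most $2\#Z$ arcs and leaves at most $m+\#Z$ paths. So $\Gamma$ has at most

$$\ell^2\#X+L(m+\#Z)\,\#X/D+2L\,\#Z$$

marked arcs. As $\#X\le2\theta N\ell^9$ and $\mathbb E\#Z\le m$, their expected number is at most

$$2\theta N\ell^{11}+4L\theta N\ell^{-4}+2Lm+o(1)\le7L\theta N\ell^{-4}.$$

By (I) and (2), however, it is at least

$$L\big(mK/(4\ell^3)-m\big)-o(1)\ge L\theta N/(9\ell^3),$$

a contradiction.

*Case (II).* Let $b_i$ be the number of runs in which the $i$-th path meets $Z$. The paths of one run are disjoint, so $\sum_ib_i\le L\,\#Z$. We can therefore fix an index $i$ with $\mathbb Eb_i\le2L\ell^{-13}$.

Let $Y$ be the set given by Lemma 6.1 for the trap $(u_i,t_i)$, so that $\lambda\,\#Y\ge\ell^2$. Mark all arcs inside $Y$, and put $\sigma':=p$ and $D:=\ell^{13}$. Lemma 6.4 applies because $2\ell^2LDp/\lambda=2\ell^{-4}$.

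A path that meets $Z$ has at most $\#X_Y$ marked arcs. So the $L$ paths with index $i$ together have at most $(\ell^2+L/D+b_i)\,\#X_Y$ marked arcs. Their expected number is at most

$$2\theta\ell^9\,\#Y\cdot4L\ell^{-13}+o(1)=8L\theta\,\#Y\ell^{-4}+o(1).$$

By Lemma 6.1, it is at least $L\theta\,\#Y\ell^{-2}-o(1)$. Since $L\theta\,\#Y\ell^{-4}\ge1$, this is again a contradiction.

Thus the assumption made in Section 4 is untenable, and Theorem 4.1 follows. ∎

## 7 The Embedding Complexity of the Traveling Salesman Problem

It remains to put the pieces together.

**Theorem 7.1** *For all sufficiently large $n$,*

$$n^{n/3}\lceil\ln n\rceil^{-255n}\le\mathrm{embc}(\mathrm{Tours}(n))\le n^{n/3}\,4^n .$$

*In particular, $\mathrm{embc}(\mathrm{Tours}(n))=n^{(1/3+o(1))n}$.*

*Proof:* The upper bound follows from Proposition 2.1. For the lower bound, take any scheme and choose $F$ as in Proposition 3.2. By Lemma 2.2, the oriented tours counted there are covered by at most $9^n\#R_F$ boxes, each with at least $2n/3-8n/\ell-1$ changes. By Theorem 4.1, each of these boxes has at most $n^{2n/3+4n/\ell+1/2}\ell^{251n}$ members. Using $n!\ge(n/e)^n$ and $n^{1/\ell}\le e$, we obtain

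$$\#R_F\ge\frac{n!}{2n\,(3\ell^3)^n\,9^n\,n^{2n/3+4n/\ell+1/2}\,\ell^{251n}}\ge n^{n/3}\ell^{-254n}e^{-O(n)}\ge n^{n/3}\ell^{-255n}.\qquad∎$$

Theorem 4.1 also settles the leading term in the problem studied in [15] and [16].

**Corollary 7.2** *As $k\to\infty$, the largest value of $\#A\cdot\#B$, over all sets $A,B$ of permutations of $k$ points for which every product $ba$ is a $k$-cycle, is $k^k(\ln k)^{O(k)}$. The least number of such sets $A\times B$ covering all pairs whose product is a $k$-cycle lies between $k!/(\ln k)^{O(k)}$ and $k!$.*

*Proof:* Let $A$ map one copy of the $k$ points to a second copy, and let $B$ map the second copy back to the first. This is a box on $2k$ vertices, all of them changes, whose third color is unused. Theorem 4.1 gives the upper bound on $\#A\cdot\#B$. The set of all $k$-cycles, paired with the identity, attains $(k-1)!$. There are $k!\,(k-1)!$ pairs to be covered, and the $k!$ maximal product sets with $\#A=1$ cover them. ∎

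**Remark 7.3** Suppose that two players each hold a graph on the same $n$ vertices. The nondeterministic communication complexity of deciding whether the union is connected is

$$\tfrac12\,n\log_2n\pm O(n\log\log n).$$

The lower bound follows from Corollary 7.2 with $k=\lfloor n/2\rfloor$, adding a pendant vertex if $n$ is odd. For the upper bound, take a spanning tree of the union. One player contributes at most $n/2$ of its edges, and there are at most $2^nn^{n/2}$ possibilities for the partition of the vertices that these edges induce. Given this partition, that player checks that each block lies within a component of her graph. The other player checks that his graph connects the blocks.

**Remark 7.4** The scheme of Proposition 2.1 is deterministic and reads one edge at a time, so it is an ordered binary decision diagram. Conversely, a diagram with $S$ nodes yields a scheme with $\#R_F\le2S$, by taking as states the nodes reached after each initial segment of the variables. Hence the smallest ordered binary decision diagram for the Hamilton cycles of $K_n$, taken over all orders of the edges, also has size $n^{(1/3+o(1))n}$.

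**Remark 7.5** The two bounds in Theorem 7.1 differ by a factor $(\ln n)^{O(n)}$. We do not know whether the embedding complexity is $n^{n/3}2^{O(n)}$ from below as well as from above, nor whether $\#A\cdot\#B\le2^{O(k)}k!$ holds in Corollary 7.2.
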